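# Profitable loss of synchronism in frequency-driven electricity markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the frequency-driven market of Stegink, Cherukuri, De Persis, van der Schaft and Cortés, bids converge locally to an efficient Nash equilibrium of a static game. We ask whether they remain an equilibrium when generators are paid as bid along the nonlinear swing dynamics and maximize long-run average profit. Against rivals that hold the equilibrium price, a generator can gain only by making its bus slip poles against every other bus. Its gain is at most $\sigma^2d^2/(4a)$, where $\sigma^2$ is the frequency feedback gain, $d$ the local load and $a$ an effective damping. This bound is attained to leading order in two regimes. The first is large feedback gain, with tie lines that are weak relative to the loads. The second is vanishing local damping, with arbitrarily strong lines and enough inertia at the other buses. For fixed inertia, damping and gains, sufficiently strong lines exclude any gain. A charge on time error restores the equilibrium on every network, and no smaller multiple of it does.

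## I. Introduction

A market that clears on the time scale of the swing dynamics can use frequency measurements to improve its dispatch. In the mechanism of [1], the independent system operator (ISO) does so by favoring generators whose local frequency is low. This feedback vanishes at steady state, so it does not appear in the static game used to justify the equilibrium bids. However, a generator can influence its own frequency through its bid. If its bus runs persistently slower than the others, the ISO persistently accepts a higher price from it. We study whether a generator can create this situation and how much it can earn from it.

*Literature review:* Frequency-based pricing goes back at least to [2]. The works [1], [3] couple price bidding with the nonlinear swing equations and prove local convergence to an efficient Nash equilibrium. Their payoffs are defined by a static clearing problem. Deviations from an iterative bidding scheme are analyzed in [4], without network dynamics. Incentive compatibility is established in [5] for price takers on a linearized network, and cost recovery in [6] for a single-frequency model. In [7], a unit profits by cheating on the communication protocol of a frequency controller while the network stays synchronized.

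The closest economic idea is in [8], where a firm withholds output to congest an import line and then monopolizes the remaining local demand. Here the dispatch problem has no line limits, and the gain can occur even when no balanced dispatch congests a line. Driving a machine out of step by modulating an injection has been studied as an attack [9], without a market. We are not aware of earlier work that quantifies loss of synchronism as a bidding strategy.

Our proofs borrow three standard ideas: dissipation inequalities that bound average performance [10], Lyapunov cross terms as in [3], and pendulum swing-up by energy pumping [11].

*Statement of contributions:* We consider one generator that bids freely, starting from the efficient equilibrium, while its rivals hold their bids. We show that any long-run gain requires sustained pole slipping, and we bound the gain explicitly (Theorem IV.2). Strong lines prevent slipping when all other data are fixed (Proposition IV.5).

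We then show that the bound is sharp. With sufficiently weak tie lines, a constant markup with an output cap attains it to leading order as the feedback gain grows (Theorem V.1). With arbitrary lines and enough inertia elsewhere, it is attained up to a bounded error as the local damping vanishes (Theorem V.3). Thus no line capacity protects the equilibrium for all inertias and dampings. Finally, we give a settlement that does (Theorem VI.1). All profit bounds hold, up to an additive constant, when the rivals follow the bid update of [1] instead.

*Notation:* We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$, $\|v\|_Q^2=v^TQv$, and $\mathbb 1$ for the all-ones vector. The expression $0\le u\perp v\ge0$ means $u,v\ge0$ and $u^Tv=0$. Time averages are $\langle h\rangle_T=T^{-1}\int_0^Th\,dt$. Differential relations hold almost everywhere. The constants $c,c'$ may change from line to line.

## II. Power network model and dynamics

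The network is a connected graph on $n\ge2$ buses with edge set $\mathcal E$. Line $\{j,k\}$ has capacity $\gamma_{jk}>0$, and $\gamma_{jk}=0$ for nonadjacent buses. Define
$$U(\delta)=\sum_{\{j,k\}\in\mathcal E}\gamma_{jk}\big(1-\cos(\delta_j-\delta_k)\big),\qquad f=\nabla U(\delta).$$
The outflow $f_j$ from bus $j$ satisfies $|f_j|\le\kappa_j:=\sum_k\gamma_{jk}$. Each bus has one generator with output $P_j$ and a constant load $P_{dj}\ge0$. The total load is $L=\mathbb 1^TP_d>0$. Angles and frequency deviations obey
$$\dot\delta=\omega,\qquad M\dot\omega=-f-A\omega+P-P_d,\tag{1}$$
where the inertia $M$ and damping $A$ are diagonal and positive definite. Angles are real numbers, not reduced modulo $2\pi$. A *pole slip* is a change of $2\pi$ in an angle difference.

## III. Problem description

### A. ISO-generator coordination

We recall the mechanism of [1]. Each cost $C_j:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is twice continuously differentiable and strongly convex, with $C_j'(0)\ge0$. The supply function
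$$s_j(b)=\arg\max_{q\ge0}\{bq-C_j(q)\}$$
is globally Lipschitz, nondecreasing and unbounded. It vanishes at $0$ and is strictly increasing where positive.

The optimal dispatch is $P_j^*=s_j(\lambda^*)$, where $\lambda^*>0$ solves $\sum_js_j(\lambda^*)=L$. As in [1], we assume that at least two entries of $P^*$ are positive. Then $b^*=\lambda^*\mathbb 1$ is an efficient Nash equilibrium of the static game in which the ISO minimizes its total payment [1, Prop. IV.1]. Generator $j$ earns
$$\Pi_j^*=\max_{q\ge0}\{\lambda^*q-C_j(q)\}.$$

Write $e=L-\mathbb 1^TP$ and $p=\lambda+\rho e$. Given bids $b\ge0$, the ISO runs
$$\tau_g\dot P=p\mathbb 1-b-\sigma^2\omega+\mu,\qquad 0\le P\perp\mu\ge0,\qquad \tau_\lambda\dot\lambda=e.\tag{2}$$
Here $\tau_g$ is diagonal and positive definite, and $\tau_\lambda,\rho,\sigma>0$. The proposed bid update is
$$\tau_{bj}\dot b_j=P_j-s_j(b_j),\qquad\tau_{bj}>0.\tag{3}$$
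The projection onto $b_j\ge0$ used in [1] is inactive because $s_j(0)=0$.

All trajectories start at the efficient equilibrium $(\delta,\omega,P,\lambda,b)=(\bar\delta,0,P^*,\lambda^*,b^*)$. As in [1], we assume that it exists and satisfies the security constraint $|\bar\delta_j-\bar\delta_k|<\pi/2$ on every line.

### B. Dynamic electricity market game

Fix a generator $i$ and call the others its *rivals*. We treat two cases:

- **(H)** Every rival holds $b_j=\lambda^*$.
- **(U)** Every rival follows (3).

A *strategy* is a measurable, locally bounded signal $b_i:[0,\infty)\to\mathbb R_{\ge0}$. Since the system is deterministic, this includes the signals produced by feedback rules.

The dynamics consist of a globally Lipschitz vector field and the normal cone of a closed convex set. Each strategy therefore has a unique solution, defined for all time [12]. By monotonicity of the normal cone and Gronwall's inequality, solutions on bounded intervals are Lipschitz in the input, uniformly in the initial state, and continuous in the parameters. The same holds if $P_i$ is confined to an interval or is itself treated as the input.

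We evaluate the payoff of [1] along trajectories.

**Definition III.1** *(Deviation gain).* The gain of a strategy and the best gain are
$$g(b_i)=\limsup_{T\to\infty}\langle b_iP_i-C_i(P_i)\rangle_T-\Pi_i^*,\qquad G_i=\sup_{b_i}g(b_i).$$

Bidding $\lambda^*$ gives $G_i\ge0$. The profile $b^*$ is a Nash equilibrium of the dynamic game exactly when $G_i=0$ for every $i$ in case (H). All our lower bounds also hold with $\liminf$ in the definition.

### C. Paper objectives

We aim to determine when $G_i$ is positive, how large it is, and how the ISO can remove it. The answers involve
$$d=P_{di},\qquad A_{-i}=\sum_{j\ne i}A_j,\qquad \frac1a=\frac1{A_i}+\frac1{A_{-i}}.$$
We set $K=0$ in case (H). In case (U), we set
$$K=\sum_{j\ne i}\ \max_{b\ge0,\ 0\le r\le L}(b-\lambda^*)(r-s_j(b)).$$
This number is finite and nonnegative, and it depends only on the costs and on $L$.

## IV. Upper bounds on the deviation gain

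In this section we relate profit to phase angles. Put $y=b-\lambda^*\mathbb 1$ and $B=\frac12\sum_{j\ne i}\tau_{bj}y_j^2$, so that $B\equiv0$ in case (H).

**Lemma IV.1** *(Energy balance).* Let $r(t)\ge0$ be locally Lipschitz with $\mathbb 1^Tr=L$. Let $\nu\in\mathbb R^n$ be constant with $\nu_j=w$ for all $j\ne i$. Then
$$W=\tfrac{\sigma^2}2\|\omega-\nu\|_M^2+\tfrac12\|P-r\|_{\tau_g}^2+\tfrac{\tau_\lambda}2(\lambda-\lambda^*-\sigma^2w)^2+B$$
satisfies
$$\begin{aligned}\dot W\le{}&K-\rho e^2+\sigma^2(\omega-\nu)^T(r-P_d-f-A\omega)\\&-\big(y_i-\sigma^2(w-\nu_i)\big)(P_i-r_i)-(P-r)^T\tau_g\dot r.\end{aligned}\tag{4}$$

*Proof.* Differentiating and using $\mathbb 1^T(P-r)=-e$ gives
$$\begin{aligned}\dot W={}&\dot B-\rho e^2+\sigma^2(\omega-\nu)^T(r-P_d-f-A\omega)\\&+(P-r)^T\big(\sigma^2(w\mathbb 1-\nu)-y+\mu-\tau_g\dot r\big).\end{aligned}$$
We have $(P-r)^T\mu=-r^T\mu\le0$. The quantity $\dot B-\sum_{j\ne i}y_j(P_j-r_j)$ vanishes in case (H). In case (U) it equals $\sum_{j\ne i}y_j(r_j-s_j(b_j))\le K$. ∎

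For $\nu=0$ and constant $r$, the identity $\dot U=\omega^Tf$ turns (4) into
$$\frac{d}{dt}(W+\sigma^2U)\le K+\sigma^2(r-P_d)^T\omega-\sigma^2\omega^TA\omega-y_i(P_i-r_i).\tag{5}$$

**Theorem IV.2** *(Gains require pole slipping).* Every strategy satisfies, for every $j\ne i$,
$$g(b_i)\le K+\sigma^2d\,\limsup_{T\to\infty}\frac{\delta_j(T)-\delta_i(T)}T.\tag{6}$$
Moreover,
$$G_i\le K+\frac{\sigma^2d^2}{4a}.\tag{7}$$

*Proof.* By the definition of $\Pi_i^*$, we have $b_iP_i-C_i(P_i)-\Pi_i^*\le y_iP_i$. Take a constant $r$ with $r_i=0$ and integrate (5). Since $W,U\ge0$,
$$\langle b_iP_i-C_i(P_i)\rangle_T-\Pi_i^*\le K+\sigma^2\big\langle(r-P_d)^T\omega-\omega^TA\omega\big\rangle_T+\frac cT.\tag{8}$$
Choose $r_j=P_{dj}+\alpha_jd$ for $j\ne i$, where the weights $\alpha_j\ge0$ sum to one. Then
$$(r-P_d)^T\omega=dz,\qquad z:=\sum_{j\ne i}\alpha_j\omega_j-\omega_i.$$
Putting all the weight on one rival gives (6). For $\alpha_j=A_j/A_{-i}$, the Cauchy–Schwarz inequality yields
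$$\omega^TA\omega\ge az^2.\tag{9}$$
Now (7) follows from $dz-az^2\le d^2/(4a)$. ∎

In case (H), a profitable deviation must therefore make bus $i$ fall arbitrarily far behind every other bus. Each pole slip is worth at most $2\pi\sigma^2d$.

**Remark IV.3** *(Feedback and nonlinearity are both needed).* The proof is valid for $\sigma=0$ and then gives $G_i\le K$. It also applies to linearized flows, for which $U=\frac12\sum\gamma_{jk}(\delta_j-\delta_k)^2$. In that model $d(\delta_j-\delta_i)-U(\delta)$ is bounded above. Retaining $U(\delta(T))$ when integrating (5) thus gives $G_i\le K$ for every $\sigma$. •

We next show that no strategy makes the frequencies or the multiplier $\lambda$ unbounded. Fix a rival $k$. Choose a nondecreasing $C^1$ function $\chi$ that vanishes on $(-\infty,0]$, equals $2L$ for large arguments, and satisfies $\chi'\le\rho\tau_\lambda/(2\tau_{gk})$. For $N=[n]$ or $N=[n]\setminus\{i\}$, define
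$$H_N=\tfrac12\sum_{j\in N}(\sigma^2M_j\omega_j^2+\tau_{gj}P_j^2)+B+\tfrac12\tau_\lambda\lambda^2-\chi(\lambda)\tau_{gk}P_k,$$
$$Q_N=\sum_{j\in N}(\omega_j^2+P_j^2)+\sum_{j\ne i}b_j+|\lambda|.$$

**Lemma IV.4** *(Boundedness).* Either let $N=[n]$ and let the strategy be arbitrary, or let $N=[n]\setminus\{i\}$ and let $P_i$ be any input with values in $[0,\bar q]$, where $\bar q<L$. Then
$$\dot H_N\le c_0-c_1Q_N-\sigma^2\sum_{j\in N}\omega_jf_j.\tag{10}$$
The constants $c_0,c_1>0$ do not depend on the strategy or input, on $M$, on the capacities, or on $A_j$ for $j\notin N$. In particular, $Q_N$ is bounded in time.

*Proof.* Put $S=\sum_{j\in N}P_j$ and $\ell=S+e$. Then $\ell\in[L-\bar q,L]$, where we set $\bar q=0$ if $N=[n]$. We use $-e\le S$, $P_k\le S$, $\mu_k\ge0$, $b_iP_i\ge0$ and
$$\dot B-\sum_{j\ne i}b_jP_j\le-\sum_{j\ne i}y_js_j(b_j).$$
Differentiation then gives
$$\begin{aligned}\dot H_N+\sigma^2\sum_{j\in N}\omega_jf_j\le{}&\lambda(\ell-\chi(\lambda))-\tfrac\rho2S^2+3\rho LS-\sum_{j\ne i}y_js_j(b_j)\\&-\sigma^2\sum_{j\in N}\omega_j(A_j\omega_j+P_{dj})+2L(b_k+\sigma^2|\omega_k|).\end{aligned}$$
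The first term on the right is at most $c-(L-\bar q)|\lambda|$. Each $y_js_j(b_j)$ grows superlinearly in $b_j$, and $S^2\ge\sum_{j\in N}P_j^2$. This proves (10).

Since $|f_j|\le\kappa_j$, there is $c_2$, independent of $M$ and of $A_j$ for $j\notin N$, such that $\dot H_N<0$ whenever $Q_N>c_2$. Hence
$$H_N(t)\le\max\Big\{H_N(0),\ \max_{Q_N\le c_2}H_N\Big\}.\tag{11}$$
As $\chi$ is bounded, $H_N$ is radially unbounded in the variables of $Q_N$. ∎

**Proposition IV.5** *(Strong lines at fixed inertia and damping).* Fix all data except the line capacities. There is $\bar\gamma$ such that, if every line has capacity greater than $\bar\gamma$, every strategy preserves the security constraint for all time. In that case $G_i\le K$.

*Proof.* Take $N=[n]$ and argue up to the first time at which some line angle reaches $\pm\pi/2$. All constants below are independent of the capacities.

By connectivity, $\tilde\delta=\delta-\frac1n\mathbb 1\mathbb 1^T\delta$ satisfies $\|\tilde\delta\|\le c$. Also $\tilde\delta^Tf\ge U$, because $\eta\sin\eta\ge1-\cos\eta$ for $|\eta|\le\pi/2$. Thus $X=\tilde\delta^TM\omega$ satisfies
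$$|X|\le c\|\omega\|,\qquad\dot X\le c(1+Q_N)-U.$$
For small $\varepsilon>0$, it follows from (10) that $V=H_N+\sigma^2U+\varepsilon X$ obeys
$$\dot V\le c'-\tfrac{c_1}2Q_N-\varepsilon U.$$
Where the right side is nonnegative, $V$ is bounded by a constant. So is $V(0)$, because $U(\bar\delta)\le\tilde\delta(0)^T(P^*-P_d)\le c$. Hence $V$ remains bounded by a constant.

Since $H_N+\varepsilon X$ is bounded below, we obtain $U\le\bar\gamma$ for some constant $\bar\gamma$. A line with angle $\pm\pi/2$ contributes its full capacity to $U$, so no such angle is reached. The last claim follows from (6). ∎

## V. Strategies that attain the bound

It is convenient to specify an output path first and recover the bid afterwards. Let $u\ge0$ be Lipschitz with $u(0)=P_i^*$, and replace the equation for $P_i$ by $P_i=u$. Call $u$ *implementable* if
$$\hat b:=p-\sigma^2\omega_i-\tau_{gi}\dot u\ge0\quad\text{on }\{u>0\}.\tag{12}$$
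The resulting trajectory then solves (2) with $b_i=\hat b_+$ and $\mu_i=(-\hat b)_+$.

For instance, on a linear ramp from $P_i^*$ to $0$ of duration $h$, we have $\hat b\ge\lambda^*-O(h)$. A sufficiently fast initial shutdown is therefore implementable.

### A. Weak tie lines

A *capped markup* $\beta>0$ is the following strategy. After an initial shutdown, generator $i$ bids
$$b_i=\lambda^*+\beta+\eta,\qquad0\le\eta\perp d-P_i\ge0.$$
Thus it bids a constant, and raises the bid only as needed to keep its output at most $d$. The solution is that of the dynamics projected onto $0\le P_i\le d$. After the shutdown, its profit rate is at least $\beta P_i-C_i(d)$.

**Theorem V.1** *(Gain with weak tie lines).* Let $M$ and $A$ be arbitrary.

(i) If $\kappa_i<d$, then
$$G_i\ge\frac{\sigma^2(d-\kappa_i)^3}{4a(d+\kappa_i)}-K-C_i(d)-\Pi_i^*.$$

(ii) If $\kappa_i\le d/2$ and $\gamma_{ij}\le P_{dj}+dA_j/(2A_{-i})$ for all $j\ne i$, then
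$$G_i=\frac{\sigma^2d^2}{4a}+O(\sigma)\qquad\text{as }\sigma\to\infty.$$
The capped markup $\beta=\sigma^2d/(2a)$ achieves this.

*Proof.* (i) Use a capped markup $\beta$ and put $x_T=\langle d-P_i\rangle_T$. After the shutdown, $y_i(d-P_i)=\beta(d-P_i)$. Hence (5) with $r=P_d$ gives
$$\sigma^2\langle\omega^TA\omega\rangle_T\le K+\beta x_T+o(1).$$
By Lemma IV.4, $\omega$ and $\lambda$ are bounded. Averaging the $i$-th swing equation yields
$$-A_i\langle\omega_i\rangle_T\ge x_T-\kappa_i+o(1).$$
Summing the swing equations gives $\mathbb 1^TA\omega=-\frac d{dt}(\mathbb 1^TM\omega+\tau_\lambda\lambda)$, whose average tends to zero. The variable $z$ in (9) therefore satisfies $a\langle z\rangle_T\ge x_T-\kappa_i+o(1)$. By (9) and Jensen's inequality,
$$F(x_T)\le o(1),\qquad F(x):=\frac{\sigma^2}a(x-\kappa_i)_+^2-\beta x-K.$$

Set $x_0=(d+\kappa_i)/2$ and choose $\beta$ so that $F(x_0)=0$. If this gives $\beta\le0$, the asserted lower bound is nonpositive and there is nothing to prove. Otherwise $F(\kappa_i)<0$, so the convex function $F$ is positive and increasing beyond $x_0$. Thus $\limsup x_T\le x_0$, and the long-run profit is at least $\beta(d-x_0)-C_i(d)$. Finally,
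$$\beta(d-x_0)=\Big(\frac{\sigma^2(d-\kappa_i)^2}{4a}-K\Big)\frac{d-\kappa_i}{d+\kappa_i},$$
which proves (i).

(ii) Set $\nu_i=-d/(2A_i)$ and $w=d/(2A_{-i})$, so that $\beta=\sigma^2(w-\nu_i)$. Split $U=U_1+U_2$, where $U_1$ contains the lines incident to $i$. We apply Lemma IV.1 with
$$r=P_d+A\nu+\nabla U_1(\delta).$$
This vector sums to $L$. The hypotheses give $r\ge0$ and $r_i\le d$, so $\eta(P_i-r_i)\ge0$. Since $\nu^T\nabla U_2=0$, inequality (4) becomes
$$\frac d{dt}(W+\sigma^2U_2)\le K-\rho e^2-\sigma^2\|\omega-\nu\|_A^2-(P-r)^T\tau_g\dot r.$$
We have $\|P-r\|\le2L+|e|$ and $\|\dot r\|\le c(1+\|\omega-\nu\|)$, with $c$ independent of $\sigma$. By Young's inequality, the right side is at most $c'-(\sigma^2-c')\|\omega-\nu\|_A^2$. Consequently,
$$\limsup_{T\to\infty}\langle\|\omega-\nu\|^2\rangle_T=O(\sigma^{-2}).$$

Let $\phi_j=\delta_j-\delta_i$. The average of $\dot\phi_j\sin\phi_j$ tends to zero, while $\dot\phi_j$ differs from $d/(2a)$ by $O(\sigma^{-1})$ in long-run root mean square. Hence $\limsup|\langle\sin\phi_j\rangle_T|=O(\sigma^{-1})$. Averaging the $i$-th swing equation now gives
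$$\liminf_{T\to\infty}\langle P_i\rangle_T\ge d/2-O(\sigma^{-1}).$$
Multiplying by $\beta$ proves the lower bound. The upper bound is (7). ∎

The condition $\kappa_i<d$ says only that area $i$ cannot import its entire load. It is compatible with an equilibrium in which no line carries any power.

### B. Arbitrary tie lines

When the lines are strong, withholding need not break synchronism. The generator can instead pump the swing oscillation of its bus with small pulses. The constraint $b_i\ge0$ matters here, because the feedback in (2) opposes such pumping.

In this subsection $d>0$, and the rivals have inertias $M_j=\theta M_j^0$ with $\theta\ge1$. All data other than $\theta$ and $A_i$ are fixed but arbitrary.

**Proposition V.2** *(Driving a bus out of step).* Let $0<q<d$. There are $R,\theta_0$ such that, for each $\theta\ge\theta_0$ and all sufficiently small $A_i>0$, some strategy has the following properties. Eventually $P_i=q$ and $b_i=p-\sigma^2\omega_i$. At all times, $|p|\le R\sqrt\theta$ and $|\omega_j|\le R$ for $j\ne i$. Moreover,
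$$\liminf_{t\to\infty}(-\omega_i(t))\ge\frac{d-q}{A_i}-3.$$

*Proof.* Put $x=d-q$ and $v=-\omega_i$. We use outputs with values in $[0,\bar q]$, where $\bar q=\max\{P_i^*,q\}<L$.

**Uniform bounds.** Apply (11) with $N=[n]\setminus\{i\}$. Its right side is at most $c\theta$, so $|\omega_j|\le c$ and $P_j,|\lambda|\le c\sqrt\theta$ for $j\ne i$. Together with (1), this gives
$$|\omega_j|\le R,\qquad|\dot\omega_j|\le R\quad(j\ne i),\qquad|p|\le R\sqrt\theta,$$
with $R$ independent of $\theta$, $A_i$ and $u$. With $\phi_j=\delta_j-\delta_i$,
$$M_i\dot v=d-u-A_iv-\sum_{j\ne i}\gamma_{ij}\sin\phi_j.$$
Since $v(0)=0$, we have $|A_iv|\le L+\kappa_i$. Hence $\dot v$ and the $\ddot\phi_j$ are also bounded uniformly.

**Averaging the line flows.** For $v\ge2R$ we have $\dot\phi_j\ge v/2$, and we define
$$\tilde v=v-\frac1{M_i}\sum_{j\ne i}\gamma_{ij}\frac{\cos\phi_j}{\dot\phi_j}.$$
Differentiation cancels the sine terms:
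$$M_i\dot{\tilde v}=d-u-A_iv+\sum_{j\ne i}\gamma_{ij}\frac{\ddot\phi_j\cos\phi_j}{\dot\phi_j^2}.$$
Thus, for a constant $c_*$ independent of $\theta$, $A_i$ and $u$,
$$|\tilde v-v|\le c_*/v,\qquad M_i\dot{\tilde v}\ge d-u-A_iv-c_*/v^2.\tag{13}$$
Fix $\Omega\ge\max\{2R,c_*\}$ with $c_*/\Omega^2\le x/4$.

**Starting the slip.** Consider the limit system with $1/\theta=0$ and $A_i=0$. Lemma A.2 provides a compactly supported output $u_0$ for which $v\to\infty$, with $\hat b$ bounded below by a positive constant on $\{u_0>0\}$. Choose $T_1$ beyond its support such that $v(T_1)>\Omega+3$.

By continuous dependence on $[0,T_1]$, there are $\theta_0$ and $A_0>0$ with the following property. Whenever $\theta\ge\theta_0$ and $A_i\le A_0$, the output $u_0$ is implementable and still gives $v(T_1)>\Omega+3$.

**Sustaining the slip.** Assume also $A_i<x/(4(\Omega+2))$, and continue after $T_1$ with any $u\le q$. While $v\ge\Omega$, (13) gives
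$$|\tilde v-v|\le1,\qquad M_i\dot{\tilde v}\ge x/2-A_i\tilde v.$$
By comparison, $\tilde v\ge\Omega+2$ and $v\ge\Omega+1$ for all $t\ge T_1$. The same comparison gives a time $T_2\ge T_1$, independent of the continuation, after which $v\ge x/(4A_i)$.

For small $A_i$, it follows that $c_*/v^2\le A_i$ after $T_2$. Then $M_i\dot{\tilde v}\ge x-A_i(\tilde v+2)$, and so $\liminf v\ge x/A_i-3$.

**Selling.** Take $u=0$ on $[T_1,T_2]$, increase it linearly to $q$ on $[T_2,T_2+1]$, and then hold it. After $T_2$,
$$\hat b\ge\frac{\sigma^2x}{4A_i}-R\sqrt\theta-\tau_{gi}q.$$
This is positive for small $A_i$, so the whole path is implementable. ∎

**Theorem V.3** *(Gain with arbitrary lines).* Let $d>0$ and fix any line capacities. For each sufficiently large $\theta$,
$$G_i=\frac{\sigma^2d^2}{4A_i}+O(1)\qquad\text{as }A_i\downarrow0.$$

*Proof.* Proposition V.2 with $q=d/2$ gives a long-run profit of at least
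$$\frac d2\Big(\frac{\sigma^2d}{2A_i}-3\sigma^2-R\sqrt\theta\Big)-C_i(d/2).$$
The matching upper bound is (7), since $A_{-i}$ is fixed. ∎

The leading term does not depend on any cost function. The theorem applies even to a generator that is too expensive to be dispatched at the equilibrium.

## VI. Restoring the equilibrium

The integral of $\omega_j$ is proportional to the time error of a synchronous clock at bus $j$. Inequality (8) suggests billing generators for differences between these clocks. For each $i$, choose $r^i\ge0$ with $r_i^i=0$ and $\mathbb 1^Tr^i=L$, and charge generator $i$ at the rate
$$t_i=\sigma^2(r^i-P_d)^T\omega.\tag{14}$$
This uses only quantities that the ISO already knows, and it leaves (1)–(3) unchanged. The accumulated charge is a linear function of the changes in angle differences. It is therefore bounded along every trajectory that keeps synchronism.

In effect, the generator has sold the frequency premium on its local load forward. That forward positions reduce market power is classical [13].

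**Theorem VI.1** *(Time-error settlement).*

(i) Net of the charge (14), $G_i\le K$ for every network and all parameter values. In particular, $b^*$ is a Nash equilibrium of the dynamic game.

(ii) Suppose that $d>0$ and only $\zeta t_i$ is charged, where $0\le\zeta<1$. In the setting of Section V-B, for each sufficiently large $\theta$, the net gain is at least
$$\frac{\sigma^2(1-\zeta)^2d^2}{4A_i}-O(1)\qquad\text{as }A_i\downarrow0.$$

(iii) The vectors $r^i$ can be chosen so that $\sum_it_i=0$ for all $\omega$ if and only if $\max_jP_{dj}\le(1-1/n)L$.

*Proof.* Claim (i) is (8) with $r=r^i$.

For (ii), apply Proposition V.2 with $q=(1+\zeta)d/2$. The net profit rate is eventually $\sigma^2(q-\zeta d)(-\omega_i)+O(1)$, and $q-\zeta d=d-q=(1-\zeta)d/2$.

For (iii), the charges sum to zero exactly when $\sum_ir^i=nP_d$. We therefore need a nonnegative matrix with zero diagonal, row sums $L$ and column sums $nP_{dj}$. By the supply–demand theorem [14], it exists if and only if every set of columns demands no more than the rows allowed to serve it can supply. Any set of two or more columns can be served by all rows. The remaining conditions are $nP_{dj}\le(n-1)L$. ∎

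## VII. Example

Consider two identical areas in case (H), with $P_d=(1,1)$, $C_j(q)=13q^2+7.5q$, $A_j=2$ and $\gamma_{12}=1/3$. The inertias and the remaining gains are arbitrary. Then $P^*=(1,1)$, $\lambda^*=33.5$, $\Pi_j^*=13$ and $a=1$. The line carries no power at equilibrium.

Theorems IV.2 and V.1 give
$$\frac{\sigma^2}{18}-33.5\le G_i\le\frac{\sigma^2}4,\qquad\lim_{\sigma\to\infty}\frac{G_i}{\sigma^2}=\frac14.$$
Hence $b^*$ is not an equilibrium of the dynamic game for any $\sigma\ge25$. At $\sigma=300$, the value used in the simulations of [1], the gain exceeds 380 times the equilibrium profit. The transfer $t_1=-t_2=\sigma^2(\omega_2-\omega_1)$ reduces it to zero.

## VIII. Conclusions

Against rivals that hold their bids, the efficient equilibrium of the frequency-driven market withstands every deviation that keeps synchronism. It can fail against deviations that do not, because the frequency feedback pays for pole slips. We have bounded this payment, shown that the bound is sharp in two regimes, and given a settlement that removes it.

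These results use the lossless swing equations far from nominal operation. In a physical grid, protection would interrupt sustained slipping, so the profits describe the incentive that the mechanism creates in its own model. We have not determined the exact gain outside the regimes treated here. Coalitions and models with protection also remain open.

## Appendix

We consider the limit system in the proof of Proposition V.2. There, $P_i=u$, $A_i=0$, and $\omega_j\equiv0$, $\delta_j\equiv\bar\delta_j$ for $j\ne i$. We use Barbalat's lemma: a uniformly continuous function tends to zero if its integral over $[0,t]$ has a finite limit.

**Lemma A.1** *(Recovery of the price).* If $u\equiv0$ from some time on, then $p$ converges to a limit $\bar p\ge\lambda^*$.

*Proof.* All sums are over rivals. In case (H), take $\bar p=\lambda^*$ and $r_j=L/(n-1)$. In case (U), choose $\bar p\ge\lambda^*$ with $\sum s_j(\bar p)=L$, and take $r_j=s_j(\bar p)$. The function
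$$V=\tfrac12\sum\big(\tau_{gj}(P_j-r_j)^2+\tau_{bj}(b_j-\bar p)^2\big)+\tfrac12\tau_\lambda(\lambda-\bar p)^2$$
satisfies
$$\dot V=-\rho e^2-\sum r_j\mu_j-\sum(b_j-\bar p)(s_j(b_j)-r_j).$$
Each term is nonpositive, hence integrable. The market variables are bounded, hence Lipschitz in time. Barbalat's lemma gives $e\to0$.

In case (H), every $\mu_j$ is integrable and $-\dot e=\sum\tau_{gj}^{-1}(p-\lambda^*+\mu_j)$. Thus the integral of $p-\lambda^*$ converges, and $p\to\lambda^*$.

In case (U), choose $j$ with $r_j>0$. Barbalat's lemma and the strict monotonicity of $s_j$ at $\bar p$ give $b_j\to\bar p$. Applying the lemma to $\dot b_j$ gives $P_j\to r_j$, so eventually $\mu_j=0$. Applying it to $\dot P_j$ gives $p\to\bar p$. ∎

**Lemma A.2** *(Swing-up with nonnegative bids).* There is a piecewise linear, compactly supported output $u_0$ with values in $[0,\bar q]$ such that $-\omega_i\to\infty$ and $\hat b\ge\lambda^*/4$ on $\{u_0>0\}$.

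*Proof.* Begin with a fast shutdown. Write $\sum_{j\ne i}\gamma_{ij}\sin(\delta_i-\bar\delta_j)=\kappa\sin(\delta_i-\psi)$ with $\kappa\ge0$, and put $\vartheta=\psi-\delta_i$. Then $\dot\vartheta=-\omega_i$ and
$$M_i\ddot\vartheta=d-u-\kappa\sin\vartheta.$$
With $\Phi(\vartheta)=-\kappa\cos\vartheta-d\vartheta$, the energy $E=\frac12M_i\dot\vartheta^2+\Phi(\vartheta)$ satisfies $\dot E=-u\dot\vartheta$.

**Free motions.** A motion with $u=0$ either has $\dot\vartheta\to\infty$ or is bounded. In the first case we are done. A bounded motion is periodic or converges to an equilibrium, which requires $\kappa\ge d$. In both situations it has a limit point in
$$Z=\{(\vartheta,\dot\vartheta):\dot\vartheta=0,\ \kappa\sin\vartheta\ge d\},$$
namely its right turning point or the equilibrium.

**One pulse.** Choose $h>0$ with $\kappa h^2\le M_i/2$ and $\sigma^2h(L+\kappa)/M_i\le\lambda^*/16$. A *pulse* is a symmetric triangular output of height $\varepsilon\le\bar q$ on an interval $[t_0,t_0+h]$. Choose $\varepsilon>0$ so that
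$$2\tau_{gi}\varepsilon/h\le\lambda^*/8,\qquad\varepsilon h\lambda^*/(8\sigma^2)<2\pi d,$$
and so that a pulse changes $p$ by at most $\lambda^*/4$ on its interval. The last condition can be met uniformly in the state, by Lipschitz dependence on the input.

Suppose that a pulse starts in $Z$. Put $\xi=\vartheta(t_0)-\vartheta$ and
$$I(t)=\frac1{M_i}\int_{t_0}^t\big(u+\kappa\sin\vartheta(t_0)-d\big)\,ds,\qquad m(t)=\max_{[t_0,t]}|\dot\xi|.$$
Both functions are nondecreasing, and
$$|\dot\xi-I|\le\frac{\kappa h^2}{2M_i}m\le\frac m4.$$
Hence $m\le4I/3$ and $\dot\xi\ge2I/3$. The energy gain $\int u\dot\xi\,dt$ is therefore positive.

The set $Z$ is compact modulo $2\pi$. By continuity, it has a neighborhood $Z'$ from which every pulse gains at least some $\Delta>0$. Shrink $Z'$ so that $\sigma^2|\dot\vartheta|\le\lambda^*/16$ on it. During a pulse started in $Z'$, we then have $\sigma^2|\dot\vartheta|\le\lambda^*/8$, and $E$ changes by less than $2\pi d$.

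**Repeating the pulse.** Whenever the free motion is bounded, wait until it lies in $Z'$ and the unforced price satisfies $p\ge3\lambda^*/4$ at all later times. Lemma A.1 makes this possible. Then apply a pulse. By (12), during the pulse
$$\hat b\ge\lambda^*/2-\lambda^*/8-\lambda^*/8=\lambda^*/4.$$

**Termination.** Let $\vartheta_k=\pi-\arcsin(d/\kappa)+2\pi k$, so that $\Phi(\vartheta_{k-1})=\Phi(\vartheta_k)+2\pi d$. On $(\vartheta_{k-1},\vartheta_k]$, the set where $\Phi'\ge0$ is an interval ending at $\vartheta_k$. Consequently,
$$E\le\Phi(\vartheta_k)\quad\text{at every point of }Z\text{ with }\vartheta>\vartheta_{k-1}.\tag{15}$$

Choose $k$ so that the limit point in $Z$ of the first bounded motion lies in $(\vartheta_{k-1},\vartheta_k]$. Start the first pulse with $\vartheta>\vartheta_{k-1}$. By (15), it starts with $E\le\Phi(\vartheta_k)$. During and after the pulse, $E<\Phi(\vartheta_{k-1})$, so the motion and its limit points stay to the right of $\vartheta_{k-1}$.

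If the next free motion is bounded, (15) again gives $E\le\Phi(\vartheta_k)$, and the argument repeats. Since each pulse adds at least $\Delta$ to $E$, this can happen only finitely often. The last free motion has $\dot\vartheta\to\infty$. ∎

## References

[1] T. Stegink, A. Cherukuri, C. De Persis, A. van der Schaft, and J. Cortés, "Frequency-driven market mechanisms for optimal dispatch in power networks," arXiv:1801.00137.

[2] A. W. Berger and F. C. Schweppe, "Real time pricing to assist in load frequency control," *IEEE Transactions on Power Systems*, vol. 4, no. 3, 1989.

[3] T. Stegink, A. Cherukuri, C. De Persis, A. van der Schaft, and J. Cortés, "Hybrid interconnection of iterative bidding and power network dynamics for frequency regulation and optimal dispatch," arXiv:1803.04216.

[4] A. Cherukuri and J. Cortés, "Iterative bidding in electricity markets: rationality and robustness," arXiv:1702.06505.

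[5] P. You, Y. Jiang, E. Yeung, D. F. Gayme, and E. Mallada, "On the stability, economic efficiency and incentive compatibility of electricity market dynamics," arXiv:2112.05811.

[6] X. Liu and V. Dvorkin, "Online electricity pricing from frequency measurements," arXiv:2604.09931.

[7] F. Dörfler and S. Grammatico, "Gather-and-broadcast frequency control in power systems," arXiv:1605.09560.

[8] S. Borenstein, J. Bushnell, and S. Stoft, "The competitive effects of transmission capacity in a deregulated electricity industry," *RAND Journal of Economics*, vol. 31, no. 2, 2000.

[9] A. K. Farraj and D. Kundur, "On using energy storage systems in switching attacks that destabilize smart grid systems," in *IEEE Innovative Smart Grid Technologies Conference*, 2015.

[10] D. Angeli, R. Amrit, and J. B. Rawlings, "On average performance and stability of economic model predictive control," *IEEE Transactions on Automatic Control*, vol. 57, no. 7, 2012.

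[11] K. J. Åström and K. Furuta, "Swinging up a pendulum by energy control," *Automatica*, vol. 36, no. 2, 2000.

[12] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[13] B. Allaz and J.-L. Vila, "Cournot competition, forward markets and efficiency," *Journal of Economic Theory*, vol. 59, no. 1, 1993.

[14] D. Gale, "A theorem on flows in networks," *Pacific Journal of Mathematics*, vol. 7, no. 2, 1957.
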